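# A Short Proof of the Attainable Workload Theorem for Hypercube Queueing Models with Overlapping Service Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xing, Zhu, and Xie model overlapping patrols by finitely many exponential servers, each with its own unlimited queue, whose Poisson calls can be sent only to designated subsets of servers. Their main theorem describes by linear inequalities the workloads attainable under stable Markovian dispatch, and shows that state-independent dispatch attains all of them. We give a short, self-contained proof of the full theorem. Given a target workload, we place the servers in a list and let neighbors swap at rates equal to the slacks in the inequalities. Each call goes to the last eligible server on a list drawn from the stationary distribution. This policy meets the target because each server moves up the list as often as down. The same level-crossing identity proves that the inequalities are necessary. The stationary distribution is explicit, also on the boundary of the workload region, so the proof needs no flow theorem, separation theorem, compactness argument, or induction. The construction also yields their stabilizability criterion.

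*Key words:* hypercube queueing model; overlapping service regions; level crossing; random priority lists

## 1. Introduction

Emergency service systems often let neighboring units share part of their territory. A dispatcher can then move work from one unit to another, but only through the regions they share. Planners need to know which divisions of the work are possible, and whether achieving them requires watching the queues.

Xing et al. (2023) answer both questions for their hyperlattice model, an extension of the hypercube model of Larson (1974) with Poisson arrivals, exponential service, and one unlimited queue per server. Their Theorem 1 states that a workload vector is attainable under a stable Markovian policy exactly when three conditions hold: every workload lies in $[0,1)$, total throughput equals total demand, and every set of servers handles at least the demand that no other server can take. It also states that a state-independent policy can reproduce the workloads and assignment rates of any stable policy.

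Necessity follows from the fact that a stationary queue grows as often as it shrinks. The substantial step is sufficiency, where a routing has to be produced from a system of inequalities. The original proof builds an auxiliary network and invokes the max-flow/min-cut theorem. We show that the fact used for necessity also gives sufficiency, when it is applied to the position of a server in a list. Our contributions are as follows.

1. *One argument for both directions.* We prove the whole theorem from a level-crossing identity and detailed balance. Service rates may differ between servers, the overlaps are arbitrary, and any of the inequalities may be tight.
2. *A formula for the policy.* For every attainable workload vector, we write down dispatch probabilities that attain it.
3. *Stabilizability from the same construction.* One substitution gives the bottleneck formula and the stabilizability criterion, which form Theorem 2 of Xing et al. (2023).

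Section 2 reviews earlier proofs and the ideas we borrow. Section 3 gives the model, the construction, and the results, and Section 4 discusses their scope. The E-Companion at the end of the paper contains all proofs.

## 2. Related works

The necessity argument is standard. Equality of probability flux across a cut appears in Kelly (1979, Chapter 1). Cruise et al. (2020) obtain a stable static policy from a stable join-the-shortest-queue policy on a hypergraph by averaging its routing probabilities, and Xing et al. (2023) do this for general Markovian policies. We use the same averaging. Stability conditions indexed by server sets were studied earlier by Foss and Chernova (1998).

The existence of a routing with prescribed server totals is the supply–demand theorem of Gale (1957), a fractional form of Hall's theorem. Several routes to it avoid network flows. Koperberg (2022) proves an equivalent statement by induction, splitting at tight sets in the manner of Halmos and Vaughan (1950). Hajek (1990) studies assignments that minimize a convex function of the loads. Shifting each load by its target, as with the baseloads of Anantharam and Salez (2016), turns his method into a proof by local improvement. One can also use the theorem of Weber (1988) that every core point of a cooperative game is an average of marginal-contribution vectors, for which Derks (1992) gave a short proof by separation.

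**Table 1.** Ways of obtaining a routing from the inequalities

| Approach | Existence comes from | Remaining work |
|---|---|---|
| Network flow (Xing et al.) | Max-flow/min-cut theorem | Build a network and evaluate its cuts |
| Tight sets (Koperberg) | Induction | Create a tight set, split, and recombine |
| Load balancing (after Hajek) | A minimum on a compact set | Perturb the minimizer and examine the overloaded servers |
| Marginal vectors (after Derks) | Separation theorem | Sort the separating vector and sum by parts |
| This paper | An explicit product | Check one swap and reuse the identity from necessity |

The load-balancing and separation arguments are the shortest earlier ones we know. Each brings in an existence principle that the rest of the proof does not need, and each proceeds by contradiction. Our proof names a policy and computes its workloads.

Two of its ingredients have close precedents. Averaging marginal contributions over random orders is due to Shapley (1953) and, for general distributions, Weber (1988). Products of reciprocal slacks are also known when the slacks are positive. They occur in the barycentric coordinates of Wachspress (1975) and Warren (1996). They occur in the first-come-first-served matching rates of Adan and Weiss (2012), who obtain an explicit routing under strict inequalities by analyzing an infinite-state chain. They also occur in the ranked diffusions of Ichiba et al. (2011), whose equilibrium identity (4.12) corresponds to our Lemma 2 for strict inequalities and a set function depending only on cardinality. Using auxiliary balance equations in an existence proof recalls Hart and Schmeidler (1989).

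What we add is the finite swap chain and the short verification it provides, with tight inequalities included. We are not aware of an earlier proof along these lines.

## 3. Proposed framework

### 3.1. Problem setup and key assumptions

Let $\mathcal I=\{1,\dots,I\}$ be the set of servers. Server $i$ has an unlimited queue and independent exponential service times of rate $\mu_i>0$. There are finitely many regions, each labeled by its nonempty set $e\subseteq\mathcal I$ of eligible servers. The regions generate independent Poisson streams of calls with rates $\lambda_e\ge0$ and total rate $\lambda$. We treat the primary region of server $i$ as the region $e=\{i\}$, so sums over $e$ include both primary and overlapping regions.

For a vector $z$, write $z(S)=\sum_{i\in S}z_i$. The *trapped demand* and the *capacity* of $S\subseteq\mathcal I$ are

$$
D(S)=\sum_{e\subseteq S}\lambda_e,\qquad M(S)=\sum_{i\in S}\mu_i .
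$$

The state $n\in\mathbb Z_+^I$ counts the calls at each server. A *Markovian policy* $\eta$ specifies a probability distribution $\eta_{e,n}$ on $e$ for every region and state. Under this policy, $n_i$ increases by one at rate $\sum_{e\ni i}\lambda_e\eta_{e,n}(i)$ and decreases by one at rate $\mu_i\mathbf 1\{n_i>0\}$.

The rates are bounded, and the empty state is accessible from every state. The chain therefore has exactly one closed communicating class, which contains the empty state. A policy is *stable* if this class is positive recurrent. Equivalently, the balance equations have a probability solution $\pi$, which is then unique and satisfies $\pi(0)>0$. If all primary rates are positive, the class is the whole state space. The general wording also covers servers that receive no calls.

For a stable policy and $N\sim\pi$, the *workloads* and *assignment rates* are

$$
\rho_i^\eta=\mathbb P\{N_i>0\},\qquad x_{ei}^\eta=\lambda_e\,\mathbb E[\eta_{e,N}(i)].
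$$

A policy is *state-independent* if $\eta_{e,n}=\eta_e$ for all $n$. Server $i$ then receives calls at the constant rate

$$
a_i(\eta)=\sum_{e\ni i}\lambda_e\eta_e(i).
$$

Each region distributes all of its demand among its own servers, so the vector $a=a(\eta)$ satisfies

$$
a(\mathcal I)=\lambda,\qquad a(S)\ge D(S)\quad\text{for all }S\subseteq\mathcal I. \tag{1}
$$

If $a_i<\mu_i$ for all $i$, the distribution $\pi(n)=\prod_i(1-a_i/\mu_i)(a_i/\mu_i)^{n_i}$, with $0^0=1$, satisfies detailed balance. Hence

$$
a_i(\eta)<\mu_i\ \text{ for all } i\quad\Longrightarrow\quad \eta\text{ is stable and }\rho_i^\eta=a_i(\eta)/\mu_i . \tag{2}
$$

### 3.2. Dispatch from a random list

#### 3.2.1. Level crossing

We apply the following standard identity twice, once to the length of a queue and once to a position in a list.

**Lemma 1 (Level crossing).** *Consider a continuous-time Markov chain on a countable set, with bounded total jump rates and a stationary distribution $\pi$. Let $h$ be a $\mathbb Z_+$-valued function of the state that changes by at most one at each jump. Let $u$ and $d$ be the state-dependent rates at which $h$ increases and decreases. Then $\mathbb E_\pi[u]=\mathbb E_\pi[d]$.*

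The chain need not be irreducible, and $h$ need not have a finite mean.

#### 3.2.2. The swap chain

Fix a vector $c\in\mathbb R^I$ of target arrival rates whose *slacks* are nonnegative:

$$
s(S):=c(S)-D(S)\ge0\quad\text{for all }S\subseteq\mathcal I. \tag{3}
$$

A *list* $\sigma$ is an ordering of the servers, and its *prefix* $\sigma[k]$ is the set of its first $k$ entries. The *swap chain* is the Markov chain on lists in which, for $1\le k<I$,

> the servers in positions $k$ and $k+1$ swap at rate $s(\sigma[k])$.

Let $\sigma$ be distributed according to any stationary distribution of this finite chain. The *list policy* is the state-independent policy

$$
\eta^c_e(i)=\mathbb P\{i\text{ is the last member of }e\text{ in }\sigma\}. \tag{4}
$$

The swap chain serves only to define these probabilities and does not interact with the queues.

**Lemma 2 (Arrival rates).** *Under (3), every server $i$ satisfies*

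$$
a_i(\eta^c)=c_i-s(\mathcal I)\,\mathbb P\{i\text{ is last in }\sigma\}. \tag{5}
$$

*In particular, $a_i(\eta^c)\le c_i$ for all $i$, with equality for all $i$ when $c(\mathcal I)=\lambda$.*

The idea is easiest to see when $c(\mathcal I)=\lambda$. On any given list, the drift of a server's position equals its target minus the demand that the list sends it. In stationarity the mean drift is zero, so the mean demand equals the target.

#### 3.2.3. Stationary distribution

Every finite Markov chain has a stationary distribution, which is all that Lemma 2 requires. We can dispense with even this fact by writing one down. Call a prefix $\sigma[k]$, $1\le k<I$, *tight* if its slack is zero. Call a list *maximal* if no list has more tight prefixes.

**Lemma 3 (Product form).** *Under (3), the weights*

$$
w(\sigma)=\mathbf 1\{\sigma\text{ is maximal}\}\prod_{\substack{1\le k<I\\ s(\sigma[k])>0}}\frac1{s(\sigma[k])}, \tag{6}
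$$

*divided by their sum, form a stationary distribution of the swap chain. An empty product equals one.*

### 3.3. Workload characterization

#### 3.3.1. Attainable workloads

The first two assertions below are Theorem 1 of Xing et al. (2023). The last identifies a policy.

**Theorem 1.** *In the model of Section 3.1, the set of workload vectors of stable Markovian policies is*

$$
\mathcal R=\Big\{\rho\in[0,1)^I:\ \sum_{i\in\mathcal I}\mu_i\rho_i=\lambda,\quad \sum_{i\in S}\mu_i\rho_i\ge D(S)\ \text{ for all }S\subseteq\mathcal I\Big\}.
$$

*Every stable Markovian policy has the same workloads and assignment rates as some stable state-independent policy. Each $\rho\in\mathcal R$ is attained by the list policy (4) with $c_i=\mu_i\rho_i$ and weights (6).*

Consequently, any objective that depends only on workloads and assignment rates has the same infimum over stable state-independent policies as over all stable Markovian policies. This is Corollary 1 of Xing et al. (2023).

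#### 3.3.2. Stabilizability

Lemma 2 allows the targets to add up to more than the demand. Taking them proportional to the service rates gives Theorem 2 of Xing et al. (2023). They state the minimum below over flows, which are exactly the arrays $x_{ei}=\lambda_e\eta_e(i)$.

**Theorem 2.** *In the model of Section 3.1,*

$$
\theta^*:=\min_{\eta\ \text{state-independent}}\ \max_{i\in\mathcal I}\frac{a_i(\eta)}{\mu_i}
=\max_{\varnothing\ne S\subseteq\mathcal I}\frac{D(S)}{M(S)}. \tag{7}
$$

*The following are equivalent: (a) some Markovian policy is stable; (b) some state-independent policy is stable; (c) $\theta^*<1$; (d) $D(S)<M(S)$ for every nonempty $S\subseteq\mathcal I$.*

**Example 1.** Take the three-server system of Xing et al. (2023), with $\mu_i=1$, primary rates $(0.8,0.3,0.2)$, and overlap rates $\lambda_{\{1,2\}}=0.2$ and $\lambda_{\{2,3\}}=0.3$. For the target $\rho=(0.9,0.5,0.4)$, no prefix is tight, and (6) gives the following distribution.

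| List | 123 | 132 | 213 | 231 | 312 | 321 |
|---|---|---|---|---|---|---|
| $s(\sigma[1])$ | 0.1 | 0.1 | 0.2 | 0.2 | 0.2 | 0.2 |
| $s(\sigma[2])$ | 0.1 | 0.3 | 0.1 | 0.1 | 0.3 | 0.1 |
| Probability | 6/18 | 2/18 | 3/18 | 3/18 | 1/18 | 3/18 |

Server 1 comes after server 2 with probability $1/2$, and server 3 comes after server 2 with probability $2/3$. The workloads are therefore $(0.8+0.1,\ 0.3+0.1+0.1,\ 0.2+0.2)=\rho$.

For the boundary target $(0.8,0.5,0.5)$, the tight prefixes are $\{1\}$ and $\{1,2\}$, so 123 is the only maximal list. Region $\{1,2\}$ goes to server 2 and region $\{2,3\}$ goes to server 3. This is the balance-optimal policy found in their example.

## 4. Discussions

Each condition defining $\mathcal R$ has one role in the construction. The subset inequalities make the swap rates nonnegative. The equality for total demand removes the correction term in (5). The bounds $\rho_i<1$ make the resulting queues stable.

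The second half of the proof of Lemma 2 uses no property of $D$ beyond $D(\varnothing)=0$ and (3). It therefore also proves Weber's theorem: for any such set function and any $c$ satisfying (3) with $s(\mathcal I)=0$, the normalized weights (6) express $c$ as an average of marginal-contribution vectors.

The gain is in the proof rather than in computation. Formula (6) can involve all $I!$ lists, so a maximum-flow algorithm remains the practical way to compute a routing for a large system. We have not revisited the bottleneck lattice or the water-filling results of Xing et al. (2023).

## References

Adan I, Weiss G (2012) Exact FCFS matching rates for two infinite multitype sequences. *Oper. Res.* 60(2):475–489.

Anantharam V, Salez J (2016) The densest subgraph problem in sparse random graphs. *Ann. Appl. Probab.* 26(1):305–327.

Cruise J, Jonckheere M, Shneer S (2020) Stability of JSQ in queues with general server-job class compatibilities. arXiv:2001.09921.

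Derks JJM (1992) A short proof of the inclusion of the core in the Weber set. *Internat. J. Game Theory* 21:149–150.

Foss S, Chernova N (1998) On the stability of a partially accessible multi-station queue with state-dependent routing. *Queueing Systems* 29:55–73.

Gale D (1957) A theorem on flows in networks. *Pacific J. Math.* 7:1073–1082.

Hajek B (1990) Performance of global load balancing by local adjustment. *IEEE Trans. Inform. Theory* 36(6):1398–1414.

Halmos PR, Vaughan HE (1950) The marriage problem. *Amer. J. Math.* 72(1):214–215.

Hart S, Schmeidler D (1989) Existence of correlated equilibria. *Math. Oper. Res.* 14(1):18–25.

Ichiba T, Papathanakos V, Banner A, Karatzas I, Fernholz R (2011) Hybrid Atlas models. *Ann. Appl. Probab.* 21(2):609–644.

Kelly FP (1979) *Reversibility and Stochastic Networks* (Wiley).

Koperberg T (2022) Couplings and matchings: Combinatorial notes on Strassen's theorem. arXiv:2202.02092.

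Larson RC (1974) A hypercube queuing model for facility location and redistricting in urban emergency services. *Comput. Oper. Res.* 1(1):67–95.

Shapley LS (1953) A value for $n$-person games. *Contributions to the Theory of Games II* (Princeton University Press), 307–317.

Wachspress EL (1975) *A Rational Finite Element Basis* (Academic Press).

Warren J (1996) Barycentric coordinates for convex polytopes. *Adv. Comput. Math.* 6:97–108.

Weber RJ (1988) Probabilistic values for games. Roth AE, ed., *The Shapley Value* (Cambridge University Press), 101–119.

Xing W, Zhu S, Xie Y (2023) Generalized hypercube queueing models with overlapping service regions. arXiv:2304.02824. Result numbers refer to the version containing Section 3.5, "Flow-based characterization."

---

# E-Companion

## EC1. Notation table

| Section | Notation | Description |
|---|---|---|
| 3.1 | $D(S)$, $M(S)$ | Trapped demand and capacity of $S$ |
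| | $\rho_i^\eta$, $x_{ei}^\eta$ | Workloads and assignment rates of a stable policy |
| | $a_i(\eta)$ | Arrival rate at server $i$ under a state-independent policy |
| 3.2 | $c$, $s(S)$ | Target rates and the slack $c(S)-D(S)$ |
| | $\sigma[k]$, $w(\sigma)$ | Set of the first $k$ servers on a list, and the weight of the list |
| | $\eta^c$ | List policy |

## EC2. Technical proofs

### EC2.1. Proof of Lemma 1

Sum the balance equations over the set $\{h\le k\}$. The total flux is finite because the rates are bounded, so jumps within the set cancel. This leaves

$$
\mathbb E_\pi\big[u\,\mathbf 1\{h=k\}\big]=\mathbb E_\pi\big[d\,\mathbf 1\{h=k+1\}\big].
$$

Sum over $k\ge0$ and note that $d=0$ when $h=0$. ∎

### EC2.2. Proof of Lemma 2

Fix $i$. Let $P$ be the set of servers before $i$ in $\sigma$, and let $P^+=P\cup\{i\}$. Server $i$ is the last member of $e$ exactly when $e\subseteq P^+$ and $e\not\subseteq P$. Therefore

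$$
a_i(\eta^c)=\mathbb E\big[D(P^+)-D(P)\big].
$$

The position of $i$ decreases at rate $s(P)$. This holds also when $i$ is first, since $s(\varnothing)=0$. The position increases at rate $s(P^+)$ unless $i$ is last, in which case it cannot increase and $P^+=\mathcal I$. Lemma 1 gives

$$
\mathbb E[s(P)]=\mathbb E[s(P^+)]-s(\mathcal I)\,\mathbb P\{i\text{ is last}\}.
$$

Since $D(P^+)-D(P)=c_i+s(P)-s(P^+)$, taking expectations yields (5). The final assertions follow because $s(\mathcal I)=c(\mathcal I)-\lambda\ge0$. ∎

### EC2.3. Proof of Lemma 3

Some list is maximal, so the weights have a positive sum. Let $\tau$ be obtained from $\sigma$ by swapping positions $k$ and $k+1$. The two lists share every prefix except the $k$th. We check the detailed balance equation

$$
w(\sigma)\,s(\sigma[k])=w(\tau)\,s(\tau[k]).
$$

If both sides vanish, there is nothing to prove. By symmetry, suppose the left side is positive. Then $\sigma$ is maximal and $\sigma[k]$ is not tight, so every tight prefix of $\sigma$ is also a prefix of $\tau$. Hence $\tau$ is maximal and has no further tight prefix, which means $s(\tau[k])>0$. On each side the $k$th slack now cancels its reciprocal in (6), and the remaining factors agree. ∎

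### EC2.4. Proof of Theorem 1

Let $\eta$ be stable, let $N\sim\pi$, and define the state-independent policy $\bar\eta_e(i)=\mathbb E[\eta_{e,N}(i)]$. Lemma 1 with $h(n)=n_i$ gives

$$
a_i(\bar\eta)=\mu_i\rho_i^\eta .
$$

Also $\rho_i^\eta\le1-\pi(0)<1$. By (1), $\rho^\eta\in\mathcal R$. By (2), $\bar\eta$ is stable and has workloads $\rho^\eta$. Its assignment rates are $\lambda_e\bar\eta_e(i)=x_{ei}^\eta$.

Conversely, let $\rho\in\mathcal R$ and put $c_i=\mu_i\rho_i$. Then (3) holds and $c(\mathcal I)=\lambda$. Lemmas 2 and 3 show that the list policy with weights (6) has $a_i(\eta^c)=\mu_i\rho_i<\mu_i$. By (2), it is stable and has workloads $\rho$. ∎

### EC2.5. Proof of Theorem 2

Let $\theta$ be the right side of (7). By (1), every state-independent policy satisfies

$$
D(S)\le a(S)\le M(S)\max_i\frac{a_i}{\mu_i}\quad\text{for all }S,
$$

so $\max_i a_i/\mu_i\ge\theta$. The vector $c_i=\theta\mu_i$ satisfies (3), so Lemma 2 gives $a_i(\eta^c)\le\theta\mu_i$ for all $i$. The minimum is thus attained and equals $\theta$.

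If (a) holds, Theorem 1 gives $D(S)\le\sum_{i\in S}\mu_i\rho_i^\eta<M(S)$ for nonempty $S$, which is (d). By (7), (d) implies (c). Applying (2) to a minimizing policy shows that (c) implies (b). Finally, (b) is a special case of (a). ∎
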